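# Limits of a mixed-type association measure under class-wise centering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coefficient $\xi_n'$ of Kim, Moon and Jung measures association between a real variable and a categorical one, and its null limit holds whatever the law of the real variable. To ask whether the classes differ by more than location, one applies it after subtracting the class means. We study how far the theory extends to this use, for a fixed number of classes with fixed positive probabilities. For a bounded nondegenerate residual law, the Wald test keeps its asymptotic level if and only if the law has a density $f$ with $\int(\sqrt{f(x+u)}-\sqrt{f(x)})^2dx=o(u)$. For densities with bounded variation and finite variance, the criterion is continuity. With two equally likely exponential classes, a nominal level of 5% becomes 23%. Under dependence, the usual confidence interval can have arbitrarily small limiting coverage, even for normal mixtures.

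We then prove a lower bound for all tests. Measure the signal by the expected run count at the best alignment of the classes, on the scale of $\xi_n'$. For tests valid under every residual law, the smallest uniformly detectable signal has exact order $\sqrt{\log n/n}$. With known locations, every signal of larger order than $n^{-1/2}$ is detectable.

## 1 Introduction

When a numerical variable differs between categories, it is natural to ask whether anything remains once the group means are removed. Aligning the groups and then applying a rank method is a classical device (Hodges and Lehmann, 1962). Runs statistics (Wald and Wolfowitz, 1940; Barton and David, 1957) are attractive for the second step because they respond to every difference in distribution.

Building on Chatterjee (2021), Kim, Moon and Jung (2026), henceforth KMJ, turn the number of runs into a label-invariant coefficient $\xi_n'$. Their Theorem 3.2 gives a normal null limit for an arbitrary real variable, and their Theorem 3.6 yields confidence intervals under dependence. Their Section 5.2 reports the coefficient and its interval for data centered within classes. Such residuals are not i.i.d., so the theorems do not cover them. Related limit theory also concerns observed variables. This includes work on runs (Blumenthal, 1963; Holst and Rao, 1980) and on Chatterjee's coefficient (Lin and Han, 2022; Kroll, 2026; Chhaibi, Gamboa and Pellegrini, 2026).

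The distinction matters. Let $X$ be a fair coin toss independent of the label $Y$. The class means are distinct with probability tending to one, so a residual reveals its class. The coefficient of the residuals therefore tends to 1, although nothing is associated with $Y$.

Estimated parameters are usually handled by expanding the statistic uniformly near the true value (Randles, 1982). Here an error of order $n^{-1/2}$ carries a typical observation past about $\sqrt n$ others and changes its neighbors. Abadie and Imbens (2016) meet a similar difficulty in matching and discretize the estimator. We work with the ordinary sample means and obtain three results.

1. We find the boundary of validity of the Wald test on residuals. The condition is necessary and sufficient for bounded nondegenerate laws, and for densities with bounded variation and finite variance.
2. Under finite variance and Fisher information, we find the limit law under dependence. Its variance can exceed that of KMJ by an arbitrarily large amount.
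3. No test can be valid for every residual law and retain the $n^{-1/2}$ sensitivity of $\xi_n'$. The loss is a factor of exact order $\sqrt{\log n}$, for unknown locations and for unknown locations and scales.

The closest precedent we know for the third result is Collier (2012), who tests whether two Sobolev curves in Gaussian noise differ by a shift. His upper bound contains a logarithm, his lower bound does not, and he suggests that it may be a cost of the unknown shift. We prove that such a cost is unavoidable in the distribution-free problem. Our model and separation differ from his, and we do not settle his question.

Section 2 introduces the notation and the basic inequalities. Section 3 treats the centered coefficient, Section 4 states the lower bound, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2 The coefficient after centering

### 2.1 Definition

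Let $(X_i,Y_i)$, $i\le n$, be i.i.d. copies of $(X,Y)\sim P$, with $X$ real and $Y\in\{1,\dots,k\}$. Throughout, $k\ge2$ and $p_j=P(Y=j)>0$ are fixed. Following KMJ, put $g_j(x)=P(Y=j\mid X=x)$ and
$$
h=\sum_jg_j^2,\quad \tau=\sum_jg_j^3,\quad A=Eh(X),\quad B=\sum_jp_j^2,\quad \xi'=\frac{A-B}{1-B}.
$$
Sort the sample by $X$, breaking ties by independent uniform variables attached to the observations. Let $R_n$ be the number of runs of equal labels, and let $B_n$ be the empirical version of $B$. Then
$$
\xi_n'=1-\frac{R_n-1}{(n-1)(1-B_n)},
$$
with $\xi_n'=0$ if $B_n=1$. Under independence, $\sqrt n\,\xi_n'\to N(0,\kappa^2)$, where $\kappa^2=(B+B^2-2\sum_jp_j^3)/(1-B)^2>0$. Let $\hat\kappa$ be the plug-in estimator of $\kappa$.

For $t\in\mathbb R^k$, write $R_n(t)$, $\xi_n'(t)$ and $\xi'(t)$ for these quantities computed from $(X-t_Y,Y)$. With $\hat\mu$ the vector of sample class means, the centered coefficient and its Wald statistic are
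$$
\hat\xi_n=\xi_n'(\hat\mu),\qquad \hat Z_n=\frac{\sqrt n\,\{\hat\xi_n+1/(n-1)\}}{\hat\kappa}.
$$
The null hypothesis is
$$
H_0:\quad X=\mu_Y+e,\qquad e\sim F\text{ independent of }Y,
$$
with $\mu\in\mathbb R^k$ and $F$ unknown. Finally, define
$$
\bar\xi_n(t)=1-\frac{ER_n(t)}{n(1-B)},\qquad \bar\xi_n=\bar\xi_n(0).
$$
This is the part of the association that the run count resolves at sample size $n$.

### 2.2 Basic properties

**Proposition 2.1.** *For $n\ge4$ and every $P$, the following hold with positive constants $c,C$ depending only on $p$.*

*(i) Let $\Pi$ be a partition of $\mathbb R$ into $K$ intervals, and let $\xi'_\Pi$ be the coefficient obtained when $X$ is replaced by its cell. Then*
$$\xi'_\Pi-CK/n\le\bar\xi_n\le\xi'.$$

*(ii) If the classes have densities $f_j$ with respect to some measure, then*
$$c\max_{j,l}\int(\sqrt{f_j}-\sqrt{f_l})^2\le\xi'\le C\max_{j,l}\int(\sqrt{f_j}-\sqrt{f_l})^2.$$

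*(iii) Suppose $X$ has a Lebesgue density that is at least $\gamma>0$ on a compact interval. If $\psi$ is $L$-Lipschitz, vanishes outside that interval and has $|\psi|\le1$, then*
$$\bar\xi_n\ge c\,\frac{\operatorname{Cov}(\mathbf 1\{Y=1\},\psi(X))^2}{1+L^2/(\gamma n)^2}-\frac Cn.$$

*(iv) Uniformly in $P$, we have $\xi_n'-\bar\xi_n=O_p(n^{-1/2})$ and*
$$P\Big(\sup_t|\xi_n'(t)-\bar\xi_n(t)|\le C\sqrt{\log n/n}\Big)\to1.$$
*The last statement also holds with the supremum over increasing affine maps, one for each class.*

See Appendix A.1 for the proof.

## 3 Asymptotic properties of $\hat\xi_n$

### 3.1 The boundary of validity under independence

For a density $f$ and $0<M\le\infty$, set
$$
\mathcal H_M(u)=\int_{-M}^M\big(\sqrt{f(x+u)}-\sqrt{f(x)}\big)^2dx .
$$
This Hellinger modulus is familiar from nonregular location estimation (Ibragimov and Has'minskii, 1981). Fix $\alpha\in(0,1)$ and let $\alpha_n=P(\hat Z_n>z_{1-\alpha})$. Call the Wald test *valid at $F$* if $\limsup_n\alpha_n\le\alpha$ under $H_0$.

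**Theorem 3.1.** *Assume $H_0$, where $F$ has finite positive variance.*

*(i) If $F$ has a density with $\mathcal H_\infty(u)=o(u)$ as $u\downarrow0$, then $\hat Z_n\to N(0,1)$.*

*(ii) If $F$ has no Lebesgue density, then $\limsup_n\alpha_n=1$.*

*(iii) If the test is valid at $F$, then $F$ has a density with $\mathcal H_M(u)=o(u)$ for every finite $M$.*

**Corollary 3.2.** *Under the assumptions of Theorem 3.1:*

*(i) If $F$ has bounded support, the test is valid if and only if $F$ has a density with $\mathcal H_\infty(u)=o(u)$.*

*(ii) If $F$ has a density of bounded variation, the test is valid if and only if that density has a version continuous on all of $\mathbb R$.*

Thus normal and Laplace residuals are allowed, while uniform residuals are not.

**Example 1 (Gamma residuals).** Let $F$ be a gamma law. If its shape exceeds 1, then $\alpha_n\to\alpha$. If its shape is below 1, then $\alpha_n\to1$. For shape 1 and $p=(1/2,1/2)$,
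$$
\hat Z_n\to\zeta_1+|\zeta_2|,\qquad \alpha_n\to1-\Phi(z_{1-\alpha}/\sqrt2)^2,
$$
where $\zeta_1,\zeta_2$ are independent standard normal variables. At $\alpha=0.05$ the limit is $0.230$.

These statements are proved in Appendix A.3.

### 3.2 Asymptotic normality under dependence

Let $e=X-E[X\mid Y]$ have density $f_j$ in class $j$. In this subsection, $g,h,\tau$ and $\xi'$ refer to the pair $(e,Y)$. Define
$$
\nu^2=E[(h-2\tau+h^2)(e)],\qquad
\chi(x,y)=\frac{2g_y(x)-h(x)-2(1-\xi')p_y}{1-B}.
$$
The variance in Theorem 3.6 of KMJ can be written as
$$\kappa_D^2=\frac{\nu^2}{(1-B)^2}+\operatorname{Var}\chi(e,Y).$$

**Theorem 3.3.** *Suppose each $f_j$ has finite variance and finite Fisher information, meaning that $\sqrt{f_j}$ is absolutely continuous with square-integrable derivative. Then $\sqrt n(\hat\xi_n-\xi')\to N(0,\kappa_R^2)$, where*
$$
\kappa_R^2=\frac{\nu^2}{(1-B)^2}+\operatorname{Var}\{\chi(e,Y)+c_Ye\},\qquad
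c_j=\frac1{1-B}\int(2g_j-h)f_j' .
$$

**Example 2 (Arbitrarily small coverage).** Take $p=(1/2,1/2)$. Let $f_1$ be the density of
$$(1-\epsilon)N(1,1)+\epsilon N\big(-(1-\epsilon)/\epsilon,\,1\big),$$
and let $f_2(x)=f_1(-x)$. The pair $(e,Y)$ satisfies Assumption 3.5 of KMJ. Nevertheless, their interval $\mathcal C_n$, computed from the centered sample at any fixed nominal level, satisfies
$$
\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}P(\xi'\in\mathcal C_n)=0 .
$$

Both statements are proved in Appendix A.4.

## 4 A lower bound for all tests

One might hope to avoid these failures by using medians, another alignment, or another statistic. To compare all procedures, define
$$
\Delta_n(P)=\inf_{t\in\mathbb R^k}\bar\xi_n(t),\qquad \mathcal A_n(r)=\{P:\Delta_n(P)\ge r\}.
$$
A law in $\mathcal A_n(r)$ has signal at least $r$ however its classes are aligned.

Suppose first that the null hypothesis specifies $\mu$. The KMJ test based on $\xi_n'(\mu)$ is then asymptotically valid for every $F$. By Proposition 2.1(iv), its power tends to one uniformly over $\mathcal A_n(r_n)$ whenever $\sqrt n\,r_n\to\infty$.

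For unknown $\mu$, we use the standard device of maximizing a $p$-value over the nuisance parameter (see Berger and Boos, 1994). Let $q_\alpha$ be the smallest $(1-\alpha)$-quantile of $\xi_n'$ when the observed labels are put in uniformly random order. The *profile test* rejects when $\min_t\xi_n'(t)>q_\alpha$.

Let $\mathcal D$ be the set of continuous densities on $\mathbb R$ that vanish outside $[0,1]$, with the uniform metric. Write $E_{f,\mu}$ for expectation under $H_0$ with residual density $f$.

**Theorem 4.1 (The cost of unknown locations).** *There are constants $0<c<C$, depending only on $p$, with the following properties.*

*(i) The profile test has level at most $\alpha$ for every $n$, $F$ and $\mu$. Its power tends to one uniformly over $\mathcal A_n(C\sqrt{\log n/n})$.*

*(ii) Every sequence of tests $\phi_n$, possibly randomized, satisfies*
$$
\inf_{P\in\mathcal A_n(c\sqrt{\log n/n})}E_P\phi_n\le\sup_{f\in\mathcal D\cap C^\infty,\ \mu}E_{f,\mu}\phi_n+o(1).
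$$

*(iii) Let $r_n=o(\sqrt{\log n/n})$, and put $\beta=\liminf_n\inf_{P\in\mathcal A_n(r_n)}E_P\phi_n$. Then, for all $f$ in a dense $G_\delta$ subset of $\mathcal D$,*
$$
\limsup_n\ \sup_\mu E_{f,\mu}\phi_n\ge\beta .
$$

*All three statements remain true if translations are replaced by increasing affine maps in $H_0$, in $\Delta_n$ and in the profile test.*

The proof is in Appendix A.5.

Part (iii) shows that the obstruction occurs at fixed distributions. For a test computed from residuals about any translation-equivariant centers, $E_{f,\mu}\phi_n$ does not depend on $\mu$. If such a test has asymptotic level $\alpha$ at each $f\in\mathcal D$, then $\beta\le\alpha$.

The alternatives in the proof resemble the wiggly block design of KMJ, with $2n$ blocks and random signs. Under the alternative, two classes carry unrelated patterns. Under the null, they carry the same pattern at one of many small displacements. Searching over the displacements produces the logarithm.

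## 5 Discussion

Centering within classes removes the distribution-free character of $\xi_n'$. Its null calibration survives for continuous densities with bounded variation and finite variance, but a single jump breaks it. The profile test restores validity for all laws at the optimal order of cost. Our results do not contradict the theorems of KMJ, and we have not evaluated the size of the correction for their data.

Several questions remain. For unbounded laws with rough tails, Theorem 3.1 leaves a gap between its local and global conditions. Theorems 3.1 and 3.3 do not treat division by the class standard deviations. We have also not identified the sharp constant in Theorem 4.1.

## Appendix A: Proofs

Inserting one observation raises the run count by 0, 1 or 2. Replacing one observation therefore changes it by at most 2. We use the Efron–Stein, Hoeffding and bounded differences inequalities as stated in Boucheron, Lugosi and Massart (2013).

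Since $B_n-B=O_p(n^{-1/2})$,
$$
\xi_n'(t)-\bar\xi_n(t)=-\frac{R_n(t)-ER_n(t)}{n(1-B)}-\frac{R_n(t)}n\,\frac{B_n-B}{(1-B)^2}+O_p(n^{-1}),\tag{1}
$$
with a remainder that is uniform in $t$ and $P$.

### A.1 Proof of Proposition 2.1

**(i)** Let $V$ be the tie-breaker and put $U=F_X(X-)+V\{F_X(X)-F_X(X-)\}$. Then $U$ is uniform, induces the sample ordering, and gives the same conditional class probabilities as $X$. Regard $g=(g_1,\dots,g_k)$ as a function of $U$ on the circle $\mathbb R/\mathbb Z$. Its Fourier coefficients $\hat g_\omega$, $\omega\in2\pi\mathbb Z$, satisfy $\|\hat g_0\|^2=B$ and $\sum_\omega\|\hat g_\omega\|^2=A$.

In a sample of size $m\ge2$, let $M_m$ count the observations whose successor on the circle has the same label. Then $m-M_m\le R_m\le m-M_m+1$. With $w_m(s)=(m-1)(1-s)^{m-2}$,
$$
\frac{EM_m}m=\int_0^1\!\!\int_0^1w_m(s)\langle g(u),g(u+s)\rangle\,du\,ds=\sum_\omega\lambda_m(\omega)\|\hat g_\omega\|^2,\tag{2}
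$$
where $\lambda_m(\omega)=\int_0^1w_m(s)\cos(\omega s)\,ds\le1=\lambda_m(0)$. For $\omega\ne0$, two integrations by parts give
$$
\lambda_m(\omega)=\omega^{-2}\int_0^1w_m''(s)(1-\cos\omega s)\,ds\ge0.\tag{3}
$$
Hence
$$m(1-A)\le ER_m\le m(1-B)+1,$$
which also holds for $m=0,1$. The first inequality gives $\bar\xi_n\le\xi'$.

The total run count is at most the sum of the run counts within the cells of $\Pi$. Apply the second inequality within each cell, conditionally on its sample size. This gives $ER_n\le n(1-B)(1-\xi'_\Pi)+K$, as required.

**(ii)** With $\bar f=\sum_jp_jf_j$,
$$
(1-B)\xi'=\sum_jp_j^2\int(f_j-\bar f)^2/\bar f.\tag{4}
$$
For the lower bound, use $(f_j-\bar f)^2/\bar f\ge(\sqrt{f_j}-\sqrt{\bar f})^2$ and the triangle inequality. For the upper bound, use $(f_j-\bar f)^2\le\sum_lp_l(f_j-f_l)^2$ and $(\sqrt{f_j}+\sqrt{f_l})^2\le4\bar f/\min_ip_i$.

**(iii)** We have $w_n''\ge cn^3$ on $[0,1/n]$, and
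$$\int_0^{1/n}(1-\cos\omega s)\,ds\ge cn^{-1}\min(1,\omega^2/n^2).$$
Thus (2) and (3) give
$$
(1-B)\bar\xi_n+\frac1n\ge c\sum_{\omega\ne0}\frac{\|\hat g_\omega\|^2}{1+\omega^2/n^2}.
$$
As a function of $U$, $\psi(X)$ is $(L/\gamma)$-Lipschitz on the circle. Its Fourier coefficients therefore satisfy
$$\sum_\omega(1+\omega^2/n^2)|\hat\psi_\omega|^2\le1+L^2/(\gamma n)^2.$$
The covariance equals $\sum_{\omega\ne0}\hat g_{\omega,1}\overline{\hat\psi_\omega}$, and Cauchy–Schwarz proves the claim.

**(iv)** Bounded differences gives $\operatorname{Var}R_n\le n$, so the first claim follows from (1).

For the second, we symmetrize as in Vapnik and Chervonenkis (1971). Let $S=\sup_t|R_n(t)-ER_n(t)|$, which is universally measurable. With $R_n^*$ computed from an independent sample,
$$ES\le E\sup_t|R_n(t)-R_n^*(t)|.$$
Swap the $i$th observations of the two samples according to independent fair coins, and condition on the $2n$ observations. Their shifted order is determined by the position of $t$ relative to at most $2n^2$ hyperplanes in $\mathbb R^k$. There are thus $O(n^{2k})$ possible orders. For affine maps the parameter space has dimension $2k$, and there are $O(n^{4k})$.

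For each order, the difference of run counts has mean zero over the coins and changes by at most 4 when one coin is flipped. It is therefore sub-Gaussian with variance proxy $4n$, and the maximal inequality gives $ES\le C\sqrt{n\log n}$. Applying bounded differences to $S$ and using (1) completes the proof. ∎

### A.2 Substituting the sample means

In this subsection the classes have densities with mean zero and finite variances $\sigma_j^2$. Constants may depend on these densities.

Attach independent Bernoulli marks $\eta_i$ to the observations. Let $\mathbb G$ be the centered Gaussian process, indexed by square-integrable functions of $(X,Y,\eta)$, whose covariances are those of the functions. Let $\zeta$ be an independent standard normal variable. Put $\ell(x,y)=2g_y(x)-h(x)$.

**Lemma A.1.** *Let $t_n\to0$ be deterministic. Let $\psi(x,y,\eta)$ be vector valued and continuous in $x$, with $|\psi|\le C(1+|x|)$. Then*
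$$
n^{-1/2}\Big(ER_n(t_n)-R_n(t_n),\ \sum_i\{\psi(X_i,Y_i,\eta_i)-E\psi\}\Big)\to(\nu\zeta+\mathbb G\ell,\ \mathbb G\psi).
$$

*Proof.* Consider $n$ i.i.d. pairs of labeled points with continuously distributed positions, where the two members of a pair differ with probability $\delta$. Let $R$ and $\tilde R$ be the two run counts. Deleting index $i$ changes them equally unless $i$ is a mismatched index or is adjacent to one in either ordering. On average there are at most $5n\delta$ such indices. Efron–Stein gives
$$
\operatorname{Var}(R-\tilde R)\le20n\delta.\tag{5}
$$

Translation is continuous in $L^1$. We can therefore couple $(X-t_{n,Y},Y)$ with $(\tilde X,\tilde Y)\sim P$, independently of $\eta$, so that they differ with probability $o(1)$. Continuity and uniform integrability give $\psi(X,Y,\eta)-\psi(\tilde X,\tilde Y,\eta)\to0$ in $L^2$. By (5), it suffices to treat $t_n=0$.

Next approximate $g$ in $L^1(P_X)$ by a probability-vector-valued step function, and couple the corresponding labels. By (5), the two normalized vectors are close in $L^2$, uniformly in $n$. The asserted limiting covariances are also close. We may thus assume that $g$ has finitely many steps.

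Let $d_i$ be the indicator vector of the $i$th sorted label minus $g(X_{(i)})$. When $g(X_{(i)})=g(X_{(i+1)})$, the indicator of a match equals $\langle d_i,d_{i+1}\rangle+(\ell_{(i)}+\ell_{(i+1)})/2$. Hence
$$
n-R_n=\sum_{i<n}\langle d_i,d_{i+1}\rangle+\sum_i\ell(X_i,Y_i)+O(1).
$$
Let $s\in\mathbb R$, and let $v$ be a linear combination of $\ell$ and the coordinates of $\psi$. Given the positions, the variables
$$s\langle d_{i-1},d_i\rangle+v_{(i)}-E[v\mid X=X_{(i)}],\qquad d_0=0,$$
are martingale differences.

The covariance matrix $\Sigma=\operatorname{diag}(g)-gg^\top$ has $\operatorname{tr}\Sigma^2=h-2\tau+h^2$. For almost every sequence of positions, the strong law and Chebyshev's inequality show that the average predictable variance tends in probability to $s^2\nu^2+E\operatorname{Var}(v\mid X)$. The cross term vanishes because it is linear in the independent centered vectors $d_{i-1}$. The Lindeberg condition follows from $Ev^2<\infty$ and the strong law.

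The martingale central limit theorem thus applies conditionally on the positions. The remaining sum $n^{-1/2}\sum_i(E[v\mid X_i]-Ev)$ depends only on the positions and is asymptotically normal. The total limit is $N(0,s^2\nu^2+\operatorname{Var}v)$, and the Cramér–Wold device finishes the proof. ∎

The next lemma uses maximal coupling one coordinate at a time, an idea found in Berbee (1979) and Marton (1986).

**Lemma A.2.** *Let $W_1,\dots,W_m$ be i.i.d. with density $f$ and finite mean, and let $S_m$ be their sum. On an enlarged probability space there are i.i.d. variables $W_1',\dots,W_m'$ with density $f$, jointly independent of $S_m$, such that $E\#\{i:W_i\ne W_i'\}\le C_f\sqrt m$.*

*Proof.* The function $(f\wedge1)*(f\wedge1)$ is continuous and nonzero, so the law of $W_1+W_2$ has a uniform mixture component. A sum of $q\ge1$ copies of that uniform variable has a unimodal density bounded by $C/\sqrt q$. Shifting it by $u$ costs at most $C|u|/\sqrt q$ in total variation. Conditioning on the binomial number of pairs drawn from this component gives
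$$
d_{TV}(S_r+u,S_r)\le C(1+|u|)/\sqrt{r+1},\qquad r\ge0.\tag{6}
$$

Construct the $W_i'$ successively. Given $S_m$ and all earlier $W_l,W_l'$, use fresh randomness to couple $W_i$ maximally with a variable $W_i'$ of density $f$. The $W_i'$ are then i.i.d. and independent of $S_m$.

The conditional law of $W_i$ at this step is its law given $T_i=W_i+\dots+W_m$. Thus $P(W_i\ne W_i')$ is the total variation distance between the law of $(W_i,T_i)$ and the product of its marginals. By convexity and (6), this is at most
$$
\iint d_{TV}(S_{m-i}+w,S_{m-i}+w')f(w)f(w')\,dw\,dw'\le\frac C{\sqrt{m-i+1}}.
$$
Summing over $i$ proves the lemma. ∎

Define
$$
G_n(y)=\sqrt n\{\xi_n'(y/\sqrt n)-\bar\xi_n(y/\sqrt n)\},\qquad D_n=\sqrt n\,\hat\mu,
$$
$$
G=\frac{\nu\zeta}{1-B}+\mathbb G\chi,\qquad D_j=\mathbb G\big(X\mathbf 1\{Y=j\}/p_j\big).
$$

**Lemma A.3.** *Let $\theta_n(x,y)$ be Borel functions that are uniformly bounded and uniformly Lipschitz in $x$. Then*
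$$E\theta_n(G_n(D_n),D_n)-E\theta_n(G,D)\to0.$$

No continuity in $y$ is required. This is needed for the converse part of Theorem 3.1.

*Proof.* Give the marks success probability $\epsilon\in(0,1)$. Conditionally on labels and marks, apply Lemma A.2 separately to the marked observations of each class. The modified sample has the original law and differs from the original in $O(\sqrt{\epsilon n})$ places on average. Write $G_n'$ for its version of $G_n$. On the event $1-B_n\ge(1-B)/2$, the difference $\sup_y|G_n(y)-G_n'(y)|$ is at most $C/\sqrt n$ times the number of changes.

Split $D_n=T_n+\Gamma_n$ into the contributions of the unmarked and the marked original observations. The vector $T_n$ is a function of the modified sample. Given that sample, the coordinates of $\Gamma_n$ are independent normalized sums of i.i.d. variables.

For i.i.d. summands with a density and finite variance, the central limit theorem holds in total variation (Prokhorov, 1952). The conditional law of $\Gamma_n$ therefore converges in total variation, in probability, to $N(0,\epsilon\operatorname{diag}(\sigma_j^2/p_j))$. Call its density $\gamma$. We obtain
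$$
E\theta_n(G_n(D_n),D_n)=\int E[\theta_n(G_n'(y),y)\gamma(y-T_n)]\,dy+O(\sqrt\epsilon)+o(1).\tag{7}
$$

Fix $y$. Proposition 2.1(i), with increasingly fine partitions, gives $ER_n/n\to1-A$. Coupling in total variation and bounded differences then give $R_n(y/\sqrt n)/n\to1-A$ in probability. Also $B_n-B=2n^{-1}\sum_i(p_{Y_i}-B)+O_p(n^{-1})$. Hence (1) and Lemma A.1 yield
$$(G_n'(y),T_n)\to(G,T),\qquad T_j=\mathbb G\big((1-\eta)X\mathbf 1\{Y=j\}/p_j\big).$$

The functions $(x,s)\mapsto\theta_n(x,y)\gamma(y-s)$ are uniformly bounded and uniformly Lipschitz. So the integrand in (7) differs from $E[\theta_n(G,y)\gamma(y-T)]$ by $o(1)$. This difference is dominated by a multiple of $E\gamma(y-T_n)+E\gamma(y-T)$, which converges in $L^1(dy)$ by Scheffé's lemma. The integral in (7) is therefore $E\theta_n(G,T+\Gamma)+o(1)$, where $\Gamma\sim\gamma$ is independent of $(G,T)$.

The Gaussian pair $(G,T+\Gamma)$ has the same marginals as $(G,D)$, with cross-covariance multiplied by $1-\epsilon$. Write $G=b^\top D+\sigma\zeta'$, with $\zeta'$ standard normal and independent of $D$. Then $(G,T+\Gamma)$ has the law of $((1-\epsilon)b^\top D+\sigma_\epsilon\zeta',D)$, where $\sigma_\epsilon\to\sigma$. Let $\epsilon\downarrow0$ and use the Lipschitz property. ∎

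### A.3 Proofs of Theorem 3.1, Corollary 3.2 and Example 1

By invariance, take $\mu=0$ and $Ee=0$. Put $b_n(y)=\sqrt n\,\bar\xi_n(y/\sqrt n)$. Proposition 2.1(i) gives $b_n\ge-C/\sqrt n$.

Under $H_0$ the function $\chi$ is constant, so $G\sim N(0,\kappa^2)$ is independent of $D$. We have $\sqrt n\,\hat\xi_n=G_n(D_n)+b_n(D_n)$ and $\hat\kappa\to\kappa$ in probability. If $F$ has a density, Lemma A.3 and Lipschitz approximation of indicators give, for every $z$,
$$
P(\hat Z_n>z)=E\,\Phi\big(b_n(D)/\kappa-z\big)+o(1).\tag{8}
$$

**Theorem 3.1(i).** By Proposition 2.1(i) and (ii),
$$b_n(y)\le C\sqrt n\max_{j,l}\mathcal H_\infty(|y_j-y_l|/\sqrt n)\to0.$$
Now apply (8).

**An inequality for the converses.** For arbitrary $F$, define
$$
f_\delta(x)=\frac{F((x,x+\delta])}\delta,\qquad
d_M(\delta,u)=\big\|\sqrt{f_\delta(\cdot+u)}-\sqrt{f_\delta}\big\|_{L^2[-M,M]}.
$$
For $M\ge1$ and $0<\delta\le1$, we claim that
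$$
d_M(\delta,t_1-t_2)^2\le C\Big\{\max(\bar\xi_n(t),0)+\frac M{n\delta}\Big\},\tag{9}
$$
with $C$ depending only on $p$. To see this, translate all classes so that $t_2=0$. Partition the line into the cells $(s+i\delta,s+(i+1)\delta]$ whose left endpoints lie in $[-M,M]$, and two half-lines. There are at most $5M/\delta$ cells. Apply Proposition 2.1(i), apply part (ii) to the cell probabilities, and average over $s\in[0,\delta)$. The same bound holds with classes 1 and 2 interchanged.

**Theorem 3.1(ii).** Suppose $\limsup_n\alpha_n<1$. Then $\hat\xi_n\le C/\sqrt n$ with probability bounded away from zero. Also, $\sqrt n(\hat\mu_1-\hat\mu_2)$ has a nondegenerate normal limit. By Proposition 2.1(iv), for all large $n$ there is therefore a deterministic $t^{(n)}$ with
$$
\bar\xi_n(t^{(n)})\le C\sqrt{\log n/n},\qquad u_n:=|t^{(n)}_1-t^{(n)}_2|\asymp n^{-1/2}.
$$
Fix $M\ge1$. For small $\delta$, take $n=\lceil\delta^{-5/2}\rceil$. By (9) and Cauchy–Schwarz,
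$$
\|f_\delta(\cdot+u_n)-f_\delta\|_{L^1[-M-1,M+1]}\le2d_{M+1}(\delta,u_n)=O(n^{-1/5}).
$$
Write $\delta=mu_n+r$, where $m=O(n^{1/10})$ is an integer and $0\le r<u_n$. Since $\|f_\delta(\cdot+r)-f_\delta\|_1\le2r/\delta$, the triangle inequality gives
$$
\|f_\delta(\cdot+\delta)-f_\delta\|_{L^1[-M,M]}=O(n^{-1/10})=O(\delta^{1/4}).
$$
Moreover,
$$
f_{2\delta}=\tfrac12\{f_\delta+f_\delta(\cdot+\delta)\}.\tag{10}
$$
Hence $(f_{2^{-i}})_i$ is Cauchy in $L^1[-M,M]$ for every $M$. The corresponding measures converge weakly to $F$, so $F$ has a density.

**Theorem 3.1(iii).** By (ii), $F$ has a density $f$, and (8) applies. Since $b_n\ge-o(1)$ and $\Phi$ is strictly increasing, validity forces $b_n(D)\to0$ in probability.

Call $v\in\mathbb R$ *good* if $b_n(y)\le1$ for some $y$ with $y_1-y_2=v$. The variable $D_1-D_2$ has a positive continuous density. In any fixed bounded interval, the set of points that are not good therefore has Lebesgue measure tending to zero.

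Fix $M,L\ge1$ and take $n=\lceil L^2/\delta^2\rceil$, so that $\sqrt n\,\delta\in[L,2L]$. For all small $\delta$, there is $u\in[0,\delta]$ such that both $\sqrt n\,u$ and $\sqrt n(\delta-u)$ are good. By (9),
$$
d_M(\delta,\delta)^2\le\{d_{M+1}(\delta,u)+d_{M+1}(\delta,\delta-u)\}^2\le C\delta\Big(\frac1L+\frac M{L^2}\Big).
$$
As $L$ is arbitrary, $d_M(\delta,\delta)=o(\sqrt\delta)$ for every $M$.

By (10), $\|\sqrt{f_{2\delta}}-\sqrt{f_\delta}\|_{L^2[-M,M]}\le d_M(\delta,\delta)$. Also $\sqrt{f_\delta}\to\sqrt f$ in $L^2$. Telescoping gives
$$
\|\sqrt{f_\delta}-\sqrt f\|_{L^2[-M,M]}\le\sum_{i\ge1}d_M(2^{-i}\delta,2^{-i}\delta)=o(\sqrt\delta).
$$
Consequently,
$$\mathcal H_M(\delta)^{1/2}\le d_M(\delta,\delta)+2\|\sqrt{f_\delta}-\sqrt f\|_{L^2[-M-1,M+1]}=o(\sqrt\delta).\qquad∎$$

**Corollary 3.2.** Part (i) follows by taking $M$ large. For part (ii), a jump of $f$ gives $\liminf_{u\downarrow0}\mathcal H_M(u)/u>0$ for large $M$, so the test is not valid.

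If there is no jump, take the continuous version of $f$, which is uniformly continuous. Let $V$ denote total variation. From $\sqrt f=\sqrt{f\wedge\epsilon}+\sqrt{f\vee\epsilon}-\sqrt\epsilon$ we get
$$
\mathcal H_\infty(u)\le2uV(f\wedge\epsilon)+\frac{uV(f)}{2\epsilon}\sup_x|f(x+u)-f(x)|.
$$
The second term is $o(u)$. By the coarea formula, $V(f\wedge\epsilon)\to0$ as $\epsilon\downarrow0$. Theorem 3.1(i) now applies. ∎

**Example 1.** Shape greater than 1 is covered by Corollary 3.2. Otherwise put $u=|t_1-t_2|$, and cut the line at the larger of the left endpoints of classes 1 and 2.

For shape $s<1$, one class gives the left cell mass of order $u^s$, and the other gives it none. Proposition 2.1(i) and (ii) show that $b_n(y)\to\infty$ whenever $y_1\ne y_2$. By (8), $\alpha_n\to1$.

For two equally likely exponential classes, we may assume unit scale. Then $g$ is constant on each cell, and (4) gives
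$$
\xi'_\Pi(t)=\xi'(t)=\tfrac12\Big\{1-e^{-u}+e^{-u}\frac{(e^u-1)^2}{e^u+1}\Big\}=\tanh(u/2).
$$
Thus $b_n(y)\to|y_1-y_2|/2$. Here $\kappa=1$ and $D_1-D_2\sim N(0,4)$, so (8) gives the limit $\zeta_1+|\zeta_2|$. This is the maximum of the two independent $N(0,2)$ variables $\zeta_1\pm\zeta_2$. ∎

### A.4 Proofs of Theorem 3.3 and Example 2

Take the class means to be zero. We first show that
$$
\sup_{|t|\le1}|\bar\xi_n(t)-\xi'(t)|=o(n^{-1/2}).\tag{11}
$$
Put $r_j(x)=\sqrt{p_jf_j(x+t_j)}$. The shifted law has marginal density $|r|^2$ and conditional probabilities $g^t_j=r_j^2/|r|^2$. On an interval $I$ of length $\delta$ and positive mass, let $r^*$ be the average of $r$, and put $g_j^*=r_j^{*2}/|r^*|^2$. Then $|r|\,|g^t-g^*|\le4|r-r^*|$. Poincaré's inequality gives
$$
\int_I|g^t-g^*|^2|r|^2\le16\delta^2\int_I|r'|^2 .
$$
The quantity $(1-B)\{\xi'(t)-\xi'_\Pi(t)\}$ is the least mean squared error in approximating $g^t$ by a function constant on the cells of $\Pi$. Cover $[-M,M]$ by cells of length $\delta$ and add two half-lines. Proposition 2.1(i) yields
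$$
0\le\xi'(t)-\bar\xi_n(t)\le C\Big\{\delta^2+P(|X|>M-1)+\frac M{n\delta}\Big\}.
$$
Choose $\delta=\epsilon n^{-1/4}$ and $M=\epsilon^2n^{1/4}$. Finite variance makes the middle term $o(n^{-1/2})$. The other two sum to $(\epsilon^2+\epsilon)n^{-1/2}$. Since $\epsilon$ is arbitrary, (11) follows.

Next, the shifted value of $A$ is
$$\int\Psi\big(p_1f_1(x+t_1),\dots,p_kf_k(x+t_k)\big)\,dx,\qquad\Psi(q)=\frac{\sum_jq_j^2}{\sum_jq_j},\quad\Psi(0)=0.$$
The function $\Psi$ is Lipschitz on the nonnegative orthant and smooth away from the origin. At $t=0$ its partial derivatives are $2g_j-h$. We have $f_j'\in L^1$, so $\|f_j(\cdot+u)-f_j-uf_j'\|_1=o(|u|)$. Also $f_j'=0$ almost everywhere on $\{f_j=0\}$. The mean value formula and dominated convergence give
$$
\xi'(t)=\xi'+\sum_jp_jc_jt_j+o(|t|).
$$
By (11) and Lemma A.3,
$$\sqrt n(\hat\xi_n-\xi')\to G+\sum_jp_jc_jD_j=\frac{\nu\zeta}{1-B}+\mathbb G(\chi+c_YX).$$
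This proves Theorem 3.3. ∎

**Example 2.** Both classes have mean zero, variance $1/\epsilon$ and Fisher information at most 1. The ratio $f_1/f_2$ is a ratio of finite sums of exponentials, so it has finitely many intervals of monotonicity. Thus $g$ has bounded variation on $\mathbb R$, which implies Assumption 3.5 of KMJ.

Since $2g_1-h=1-2g_2^2$, we have $c_1=-4\int g_2^2f_1'$. As $\epsilon\downarrow0$, $g_2(x)\to(1+e^{2x})^{-1}$ pointwise, and $f_1'$ converges in $L^1$ to the derivative of the $N(1,1)$ density. Integration by parts shows that $c_1$ has a strictly negative limit. Hence
$$\operatorname{Var}(c_Ye)\ge c_1^2/(2\epsilon)\to\infty.$$
As $\chi$ is uniformly bounded, $\kappa_R\to\infty$.

The interval of KMJ has half-width $z\hat\kappa_D/\sqrt n$ for a fixed normal quantile $z$. Their plug-in formula gives $\hat\kappa_D^2\le C(1-B_n)^{-4}$ for any data, with $C$ absolute, because all its estimated probabilities lie in $[0,1]$. The limiting coverage is therefore at most $P(|\zeta|\le Cz/\kappa_R)$, which tends to zero. ∎

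### A.5 Proof of Theorem 4.1

**Part (i).** Under $H_0$, $\min_t\xi_n'(t)\le\xi_n'(\mu)$. Given the class counts, the right side has the permutation distribution. This proves the level statement.

Under independence, $\xi_n'\ge q_\alpha$ with conditional probability at least $\alpha$, and $\sqrt n\,\xi_n'$ is tight. Hence $q_\alpha\le O_p(n^{-1/2})$, and the law of $q_\alpha$ depends only on $p$. By Proposition 2.1(iv),
$$\min_t\xi_n'(t)\ge\Delta_n(P)-C\sqrt{\log n/n}$$
with probability tending to one, uniformly in $P$. This proves the power statement after enlarging $C$. The same argument applies to affine maps.

**The construction.** We use random signs and a second-moment bound, following the method of Ingster and Suslina (2003). Fix a density $f_0$ with compact support in $(0,1)$ and Lipschitz square root. Constants below may depend on $f_0$. For $b\in\mathbb Z$, put
$$
I_b=[b/n,(b+1)/n),\qquad \pi_b=\int_{I_b}f_0,\qquad a^4=\frac{\log n}{512\,\|f_0\|_\infty\,n}.
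$$
Take $n$ large enough that $0<a\le1/2$. Let $\sigma(x)$ be $+1$ on the left half of each cell and $-1$ on the right half. For a sign sequence $\varepsilon$, define the density
$$
f_\varepsilon(x)=n\pi_b\{1+a\varepsilon_b\sigma(x)\},\qquad x\in I_b .
$$
Then $\sup_\varepsilon\|f_\varepsilon-f_0\|_\infty\to0$.

Let $\varepsilon,\varepsilon'$ be independent sequences of fair signs. Independently, let $m$ be uniform on $\{1,\dots,T\}$, where $T=\lfloor n^{1/4}\rfloor$. Class 1 always has density $f_\varepsilon$. Every other class has density

- $f_\varepsilon(\cdot+m/n)$ under the null prior;
- $f_{\varepsilon'}$ under the alternative prior.

Write $\mathbb P_0$ and $\mathbb Q$ for the resulting mixture laws of the sample.

**Step 1: $d_{TV}(\mathbb P_0,\mathbb Q)\to0$.** On $I_b$, the shifted density is $n\pi_{b+m}(1+a\varepsilon_{b+m}\sigma)$. Replace $\pi_{b+m}$ by $\pi_b$. The squared Hellinger distance per observation is at most
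$$
\sum_b(\sqrt{\pi_{b+m}}-\sqrt{\pi_b})^2\le\|\sqrt{f_0}(\cdot+m/n)-\sqrt{f_0}\|_2^2\le Cn^{-3/2}.
$$
The replacement therefore changes $\mathbb P_0$ by $O(n^{-1/4})$ in total variation. After it, labels and cell memberships have the same law under both mixtures.

Let $N_b$ count the class 1 observations in $I_b$, and let $N_b'$ count the other observations there. Put $\Lambda_b^\pm=\prod(1\pm a\sigma(X_i))$, the product being over the class 1 observations in $I_b$, and set
$$
u_b=\frac{\Lambda_b^+-\Lambda_b^-}{\Lambda_b^++\Lambda_b^-}.
$$
Define $v_b$ in the same way from the other observations. For fixed $m$, average the modified null law over $\varepsilon$. Its likelihood ratio with respect to $\mathbb Q$ is
$$
L_m=\prod_b(1+u_{b+m}v_b).
$$

Under $\mathbb Q$, given labels and cells, all the $u_b$ and $v_b$ are independent and symmetric. We have $u_b=\tanh\{\operatorname{artanh}(a)\sum\sigma(X_i)\}$, and the sum has conditional second moment $N_b+a^2N_b(N_b-1)$. The conditional mean of $u_b^2$ is thus at most
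$$\min\{1,\ 4a^2N_b(1+a^2N_b)\}\le8a^2N_b.$$
The same bound holds for $v_b$, with $N_b'$ in place of $N_b$.

The expected product of distinct multinomial counts is at most the product of their expectations. Expanding the product, we obtain
$$
E_{\mathbb Q}L_m^2\le E\prod_b(1+64a^4N_{b+m}N_b')\le\exp\Big(64a^4n^2\sum_b\pi_{b+m}\pi_b\Big)\le n^{1/8}.
$$

For $m\ne m'$, expand $L_mL_{m'}$ into terms
$$\prod_{b\in S}u_{b+m}v_b\prod_{b\in S'}u_{b+m'}v_b$$
indexed by finite sets $S,S'$. By symmetry, a term has mean zero unless $S=S'$ and $S+m=S'+m'$. These conditions force $S=S'=\emptyset$. Hence $E_{\mathbb Q}L_mL_{m'}=1$, and
$$
E_{\mathbb Q}\Big(\frac1T\sum_mL_m-1\Big)^2\le\frac{n^{1/8}}T\to0 .
$$

**Step 2: $\Delta_n\ge ca^2$ with probability tending to one under the alternative prior.** We prove this for affine maps, which include translations.

Choose an interval on which $f_0$ is bounded away from zero. Let $J$ be the set of $b$ for which $I_b$ lies in that interval, and put
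$$
\psi(x)=\sum_{b\in J}\varepsilon_b\sin(2\pi nx)\mathbf 1_{I_b}(x).
$$
This function is bounded by 1 and is $2\pi n$-Lipschitz. Moreover,
$$\int\psi f_\varepsilon=\frac{2a}\pi\sum_{b\in J}\pi_b\ge ca.$$

For $(s,t)\in[1/2,2]\times[-1,1]$, let $W(s,t)=\int\psi(sx+t)f_{\varepsilon'}(x)\,dx$. Given $\varepsilon'$, this is a sum of at most $n$ independent signs with coefficients $O(1/n)$. Hoeffding's inequality gives
$$P(|W(s,t)|>n^{-1/3})\le2e^{-cn^{1/3}}.$$
The function $W$ is $O(n)$-Lipschitz. A grid of mesh $n^{-2}$ therefore shows that $\sup|W|\le2n^{-1/3}=o(a)$ with probability tending to one. We work on this event.

Apply any increasing affine maps $x\mapsto s_jx+t_j$ to the classes. A common map does not change the ordering, so assume that class 1 is left unchanged. If the transformed law has $\bar\xi_n>a^2$, there is nothing to prove.

Otherwise, apply Proposition 2.1(i) and (ii) to partitions into two half-lines. Each transformed class is then within Kolmogorov distance $O(a)$ of class 1. The untransformed class densities converge uniformly to $f_0$. By convergence of types, $(s_j,t_j)\in[1/2,2]\times[-1,1]$ for all large $n$, uniformly in the signs. Under the transformed law,
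$$
\operatorname{Cov}(\mathbf 1\{Y=1\},\psi(X))=p_1(1-p_1)\int\psi f_\varepsilon-p_1\sum_{j\ge2}p_jW(s_j,t_j)\ge ca .
$$
The marginal density is at least $p_1f_\varepsilon$, which is bounded away from zero on $\bigcup_{b\in J}I_b$. Proposition 2.1(iii) gives $\bar\xi_n\ge ca^2-C/n$. This proves Step 2.

**Part (ii).** Mollify each null density $f_\varepsilon$ with a smooth kernel of width at most $1/n$, narrow enough that the $L^1$ change is at most $n^{-2}$. For large $n$ the resulting densities lie in $\mathcal D\cap C^\infty$, and they still converge uniformly to $f_0$. The mixture $\mathbb P_0$ changes by $o(1)$.

Steps 1 and 2 now show that, for any tests $\phi_n$, there are $f_n\in\mathcal D\cap C^\infty$ and $\mu_n$ with $\|f_n-f_0\|_\infty\to0$ and
$$
E_{f_n,\mu_n}\phi_n\ge\inf_{P\in\mathcal A_n(c(f_0)\sqrt{\log n/n})}E_P\phi_n-o(1).\tag{12}
$$
Fixing one $f_0$ proves (ii).

**Part (iii).** For rational $\beta'<\beta$ and $N\ge1$, let
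$$
\mathcal C(\beta',N)=\{f\in\mathcal D:E_{f,\mu}\phi_n\le\beta'\text{ for all }n\ge N\text{ and all }\mu\}.
$$
This set is closed, since each expectation is continuous in $f$. The densities $f_0$ allowed in the construction are dense in $\mathcal D$. For each of them, eventually $r_n\le c(f_0)\sqrt{\log n/n}$, so (12) provides densities outside $\mathcal C(\beta',N)$ that converge to $f_0$.

Thus $\mathcal C(\beta',N)$ has empty interior. Since $\mathcal D$ is complete, Baire's theorem shows that the complement of the countable union of these sets is a dense $G_\delta$. Every $f$ in that complement satisfies (iii). ∎

## References

Abadie, A. and Imbens, G. W. (2016). Matching on the estimated propensity score. *Econometrica* 84, 781–807.

Barton, D. E. and David, F. N. (1957). Multiple runs. *Biometrika* 44, 168–178.

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematical Centre Tracts 112.

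Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89, 1012–1016.

Blumenthal, S. (1963). The asymptotic normality of two test statistics associated with the two-sample problem. *Ann. Math. Statist.* 34, 1513–1523.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chatterjee, S. (2021). A new coefficient of correlation. *J. Amer. Statist. Assoc.* 116, 2009–2022.

Chhaibi, R., Gamboa, F. and Pellegrini, C. (2026). A martingale approach to fluctuations of rank estimators in sensitivity analysis. arXiv:2603.22611.

Collier, O. (2012). Minimax hypothesis testing for curve registration. *Electron. J. Stat.* 6, 1129–1154.

Hodges, J. L. and Lehmann, E. L. (1962). Rank methods for combination of independent experiments in analysis of variance. *Ann. Math. Statist.* 33, 482–497.

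Holst, L. and Rao, J. S. (1980). Asymptotic theory for some families of two-sample nonparametric statistics. *Sankhyā A* 42, 19–52.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Kim, Y., Moon, H. and Jung, S. (2026). An association measure for mixed-type variables. arXiv:2607.26508.

Kroll, M. (2026). Extension of process convergence with application to Chatterjee's rank correlation. arXiv:2408.11547.

Lin, Z. and Han, F. (2022). Limit theorems of Chatterjee's rank correlation. arXiv:2204.08031.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32, 445–446.

Prokhorov, Yu. V. (1952). A local theorem for densities. *Dokl. Akad. Nauk SSSR* 83, 797–800.

Randles, R. H. (1982). On the asymptotic normality of statistics with estimated parameters. *Ann. Statist.* 10, 462–474.

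Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 264–280.

Wald, A. and Wolfowitz, J. (1940). On a test whether two samples are from the same population. *Ann. Math. Statist.* 11, 147–162.
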